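# Nearest Neighbor Probes for k-center Queries: A Factorial Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study Euclidean $k$-center queries in which the centers must come from a database accessible only through nearest neighbor probes. For $k=1$, a single probe is known to give a factor of $\sqrt2$. We determine the cost of approaching this factor for general $k$ in unrestricted dimension. For every sufficiently small fixed $\epsilon>0$, a factor of $\sqrt2+\epsilon$ takes $2^{\Theta(k\log k)}$ probes. The lower bound is $\Omega(k!)$, and it holds for adaptive randomized algorithms with unlimited computing time. No number of probes depending only on $k$ gives $\sqrt2-\epsilon$, while polynomially many give $\sqrt3+\epsilon$. We also show that the factor of $2$ which McClain and Kumar state for their $k$-probe algorithm fails for every $k\ge2$. The true factor tends to $3$.

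**Keywords**—$k$-centers, $k$-supplier, aggregate nearest neighbor, lower bounds, Computational Geometry.

## I. Introduction

A $k$-center query presents a finite set $Q\subset\mathbb R^d$ of clients to a finite database $P\subset\mathbb R^d$ of facilities. It asks for a set $C\subset P$ of at most $k$ facilities minimizing
$$g_Q(C)=\max_{q\in Q}\min_{c\in C}\|q-c\|.$$
For example, $P$ might list the possible depot sites in a country and $Q$ the customers of one firm. The database is large and already indexed for nearest neighbor search, so one would like to answer the query with a few calls to that index.

McClain and Kumar [1] embed a road network in Euclidean space, cluster $Q$ without looking at $P$, and move each of the $k$ centers to its nearest facility. They prove a constant factor for $k$-means, argue informally for a factor of $2$ for $k$-centers, and ask for tighter bounds. For $k=1$ the factor for $k$-centers is $\sqrt2$ [2; 3].

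We ask how far the $k$-centers guarantee can be improved by *any* algorithm that sees $P$ only through the index. The limit turns out to be $\sqrt2$ for every $k$. Our main result is that coming close to this limit takes factorially many probes. Table I summarizes the bounds.

| Factor | Number of probes | Theorem |
|---|---|---|
| below $\sqrt{5+4\cos(\pi/k)}$ | at least $2k-1$, if deterministic | 5 |
| $\sqrt5-\epsilon$ | $\Omega(k^{1+\gamma})$ for infinitely many $k$, with $\gamma=\gamma(\epsilon)>0$ | 6 |
| $\sqrt3+\epsilon$ | at most $k^{O(1)}$ | 4 |
| $\sqrt2+\epsilon$ | $2^{\Theta(k\log k)}$ | 2, 3 |
| $\sqrt2-\epsilon$ | not bounded in terms of $k$ | 1 |

Table I: Results for $k\ge2$, small fixed $\epsilon>0$, and unrestricted dimension.

Section II shows how to hide facilities from probes. Section III proves the factorial lower bound, and Section IV gives the upper bounds. Section V treats small numbers of probes. We first describe the model (§I-A) and earlier work (§I-B).

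### §I-A. MODEL AND NOTATION

An algorithm is given $Q$ and $k$. A *probe* at $x\in\mathbb R^d$ returns the point of $P$ nearest to $x$, with ties broken lexicographically. The output consists of at most $k$ of the returned points. We count only probes, in the worst case. An algorithm is *nonadaptive* if it chooses all its probes before seeing any answer.

Let OPT be the least value of $g_Q(C)$ over $C\subset P$ with $|C|\le k$. An algorithm *achieves factor* $\rho$ if, on every instance, its output satisfies $g_Q(C)\le\rho\,\mathrm{OPT}$ with probability at least $1/2$. Lower bounds allow adaptivity and randomization unless we say otherwise.

The center and radius of the smallest ball enclosing a set $S$ are $\operatorname{ctr}(S)$ and $\operatorname{rad}(S)$. We use the Johnson–Lindenstrauss lemma [4]: for $0<\tau<1$, any $n$ points of a Euclidean space can be mapped into dimension $O(\tau^{-2}\log n)$ with all squared distances preserved within a factor $1\pm\tau$.

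### §I-B. PREVIOUS AND RELATED WORK

The one-probe algorithm for $k=1$ and its tight factor of $\sqrt2$ appear in [2; 3]. Har-Peled, Kumar, Mount and Raichel [5] study other tasks, such as clustering $P$ itself, when $P$ is accessible only by nearest neighbor search. We know of no earlier lower bound on the number of probes for $k$-center queries.

When $P$ is given explicitly, the problem is Euclidean $k$-supplier. Polynomial time gives a factor of $1+\sqrt3$ [6], and beating $\sqrt7$ is NP-hard [7]. Abbasi et al. [8] show that beating $\sqrt{3/2}$ is W[1]-hard with parameter $k$. These results limit running time under complexity assumptions. They give no bound on probes, whose number we bound unconditionally.

Several of our tools are borrowed. Theorem 3 adapts the core-set branching of Bădoiu, Har-Peled and Indyk [9], and Theorem 4 uses Maurey's sampling argument [10]. Agarwal and Sharathkumar [11] used nearly orthogonal directions to prove streaming lower bounds for extent problems. The polygon in §V-A is a known hardness gadget, used for instance in [12]. Lemma 7 uses the linear independence argument of Zyablov and Pinsker [13].

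## II. Hiding Facilities

Our randomized lower bounds use databases $P=D\cup H_\sigma$. Here $D$ is a fixed set of *decoys*, and $H_\sigma$ is one of $m$ hidden sets. A probe $x$ *sees* $\sigma$ if some point of $H_\sigma$ is at least as close to $x$ as every decoy.

**Lemma 1.** *Suppose that every probe sees at most $L$ indices. Suppose also that, for every $\sigma$, any $k$ decoys have cost greater than $\rho\,\mathrm{OPT}$. Then achieving factor $\rho$ requires at least $m/(2L)$ probes.*

*Proof:* Fix the random bits of an algorithm with $N$ probes, and run it on $P=D$. Its probes see at most $NL$ indices. For every other $\sigma$, the run on $D\cup H_\sigma$ is identical and outputs only decoys. The success probability for a uniformly random $\sigma$ is therefore at most $NL/m$. ∎

### §II-A. LIFTING A DISTRIBUTION

The next lemma turns a distribution on decoys into one hidden facility. The squared distance from a client to this facility is essentially the client's mean squared distance to the decoys.

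**Lemma 2.** *Let $D_0\subset\mathbb R^s$ be finite with diameter at most $2$, and let $0<\zeta\le1/2$ and $m\ge2$. In a space $\Xi$ orthogonal to $\mathbb R^s$, of dimension $O(\zeta^{-4}\log m)$, there are unit vectors $\xi_1,\dots,\xi_m$ with $|\langle\xi_\sigma,\xi_\tau\rangle|\le\zeta^2/32$ for $\sigma\ne\tau$, and a finite set $U$ of unit vectors, with the following property.*

*Put $D=D_0+\zeta U$. For a distribution $\nu$ on $D_0$ with mean $\bar a$ and variance $V=\mathbb E_\nu\|a-\bar a\|^2$, define*
$$c(\nu,\sigma)=\bar a+h\,\xi_\sigma,\qquad h=\sqrt{V+2\zeta^2}.$$
*If each $H_\sigma$ consists of points of the form $c(\nu,\sigma)$, then every probe sees at most $32/\zeta^2$ indices. Moreover, for $q\in\mathbb R^s$,*
$$\|q-c(\nu,\sigma)\|^2=\mathbb E_\nu\|q-a\|^2+2\zeta^2.\tag{II.1}$$

*Proof:* By Hoeffding's inequality, normalized random sign vectors serve as the $\xi_\sigma$. Let $U$ be a $1$-net of the unit sphere of $\Xi$. Equation (II.1) follows from $\mathbb E_\nu\|q-a\|^2=\|q-\bar a\|^2+V$.

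Let $x$ be a probe with projection $x'$ on $\Xi$. Choose $u\in U$ with $\langle x',u\rangle\ge\|x'\|/2$. Then
$$\begin{aligned}
\mathbb E_\nu\|x-a-\zeta u\|^2&\le\|x-\bar a\|^2+V+\zeta^2-\zeta\|x'\|,\\
\|x-c(\nu,\sigma)\|^2&=\|x-\bar a\|^2+V+2\zeta^2-2h\langle x',\xi_\sigma\rangle.
\end{aligned}$$
If $c(\nu,\sigma)$ is at least as close as every decoy, then $2h\langle x',\xi_\sigma\rangle\ge\zeta\|x'\|+\zeta^2$. Since $V\le2$, we have $h\le2$. Hence $x'\ne0$ and $\langle x',\xi_\sigma\rangle>\zeta\|x'\|/4$.

If $n$ indices satisfy this inequality, summing their vectors gives
$$\frac{n^2\zeta^2}{16}<\Big\|\sum\xi_\sigma\Big\|^2\le n+\frac{n^2\zeta^2}{32},$$
so $n<32/\zeta^2$. ∎

### §II-B. FACTORS BELOW $\sqrt2$

**Theorem 1.** *For every $k\ge1$ and $\epsilon>0$, no number of probes independent of the dimension achieves factor $\sqrt2-\epsilon$, even when $|Q|=k+1$.*

*Proof:* Let $Q=D_0$ be the $k+1$ vertices of a regular simplex with unit edges. Any $k$ points of $D$ leave some vertex at distance at least $1$.

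Form $H_\sigma$ from $k$ distributions: the uniform distribution on two of the vertices, and the point mass at each remaining vertex. By (II.1), $\mathrm{OPT}^2\le\frac12+2\zeta^2$. Take $\zeta$ small and apply Lemmas 1 and 2 with $m$ arbitrarily large. ∎

## III. The Factorial Lower Bound

The construction has $k$ special clients, called guards, each of which needs a decoy of its own. The other clients are indexed by words, and a nonempty word is attached to the guard named by its last letter. The decoy of guard $v$ can take over a word $p$ not attached to it, but only by abandoning the word $pv$. Starting from the empty word, $k$ such exchanges leave a single uncovered client, indexed by a permutation. We hide a solution that completes exactly one of these $k!$ chains.

Throughout this section $r>0$ is a small absolute constant. The constants in $O(r^4)$ and similar terms do not depend on $k$.

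### §III-A. CLIENTS AND DECOYS

A *word* is a sequence of distinct letters from $\{1,\dots,k\}$. The words form a tree rooted at the empty word $\emptyset$, in which $p$ is the parent of $pv$. The tree has at most $e\cdot k!$ nodes, and its leaves are the $k!$ permutations. Write $\ell(w)$ for the last letter of $w$, with $\ell(\emptyset)=0$.

Take orthonormal vectors $e_1,\dots,e_k$ and $f_w$, one for each word $w$, and put $e_0=0$. Define unit vectors
$$y_\emptyset=f_\emptyset,\qquad y_{pv}=-\tfrac12y_p+\tfrac{\sqrt3}2f_{pv}.$$
With $\operatorname{dist}$ denoting distance in the tree,
$$\langle y_w,y_x\rangle=(-\tfrac12)^{\operatorname{dist}(w,x)}.\tag{III.1}$$
Indeed, for $w\neq x$ we may assume that $w$ is not an ancestor of $x$. Then $f_w\perp y_x$, so $\langle y_w,y_x\rangle=-\frac12\langle y_p,y_x\rangle$ for the parent $p$ of $w$, and induction applies.

The client set $Q_0$ consists of the guards $\pi_1,\dots,\pi_k$ and one point $z_w$ for each word:
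$$\pi_v=\sqrt{1-r^2}\;e_v,\qquad z_w=r\,y_w+\tfrac54r^2e_{\ell(w)}.$$
The set $D_0$ contains three kinds of points:

- the *inner* point $r\,y_p$, for each word $p$;
- the *passive* point $\pi_v$ of each guard $v$;
- for each nonempty word $w=pv$, an *active* point of guard $v$,
$$b_w=\sqrt{1-\tfrac{29}{18}r^2}\;e_v+r\,a_w,\qquad\text{where } a_w=y_p-\tfrac13y_w.$$

Fix $w=pv$. By (III.1), $\|a_w\|^2=13/9$ and
$$\langle a_w,y_x\rangle=\begin{cases}-\frac56(-\frac12)^{\operatorname{dist}(w,x)}&\text{if $w$ is a prefix of $x$,}\\[2pt] \ \ \frac76(-\frac12)^{\operatorname{dist}(p,x)}&\text{otherwise.}\end{cases}\tag{III.2}$$
In particular, $\langle a_w,y_x\rangle\le5/12$ for every $x\ne p$. Expanding squares, with $[\cdot]$ denoting an indicator, gives
$$\|\pi_v-z_x\|^2=1-\tfrac52r^2[\ell(x)=v]+O(r^4),\tag{III.3}$$
$$\|b_w-z_x\|^2=1+r^2\Big(\tfrac56-2\langle a_w,y_x\rangle-\tfrac52[\ell(x)=v]\Big)+O(r^4).\tag{III.4}$$

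### §III-B. THE COST OF DECOYS

**Lemma 3.** *Any set of at most $k$ points of $D_0$ leaves some client of $Q_0$ at squared distance at least $1-O(r^4)$.*

*Proof:* An inner point is at distance exactly $1$ from every guard. A passive or active point is at squared distance $2-O(r^2)$ from every guard other than its own. We may therefore assume that the set contains exactly one passive or active point for each guard.

Let $x$ be a longest word such that $b_x$ is chosen, or let $x=\emptyset$ if no active point is chosen. We check the squared distance from $z_x$ to each chosen point.

For $b_x$ itself, the bracket in (III.4) is $\frac56+\frac53-\frac52=0$. Every other chosen point belongs to a guard $v\ne\ell(x)$. If it is passive, (III.3) gives the bound. If it is an active point $b_w$, then $x$ is not the parent of $w$, because $x$ is longest. The bracket in (III.4) is then at least $\frac56-2\cdot\frac5{12}=0$. ∎

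### §III-C. THE COST OF DISTRIBUTIONS

For $w=pv$, let $\nu_w$ be the distribution that gives the points $r\,y_p$, $\pi_v$ and $b_w$ the respective probabilities
$$\frac{1-0.132\,r^2}{2},\qquad\frac{0.91+0.132\,r^2}{2},\qquad\frac{0.09}{2}.$$

**Lemma 4.** *Let $w=pv$. The mean squared distance to $\nu_w$ is at most $\frac12-0.001\,r^2+O(r^4)$ from $\pi_v$, from $z_p$, and from every $z_x$ with $\ell(x)=v$ and $x\ne w$. From $z_w$ it is at most $\frac12+0.43\,r^2+O(r^4)$.*

*Proof:* Let $\ell(x)=v$ and $x\ne w$. Letters do not repeat, so $w$ is not a prefix of $x$, and $x$ is neither $p$ nor the parent of $p$. The only child of $p$ ending in $v$ is $w$. Hence $\operatorname{dist}(p,x)\ge2$. By (III.1) and (III.2),
$$\langle y_p,y_x\rangle\ge-\tfrac18,\qquad\langle a_w,y_x\rangle\ge-\tfrac7{48}.$$
Together with (III.3) and (III.4), this gives the following squared distances, up to $O(r^4)$.

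| | $\pi_v$ | $z_p$ | $z_x$ | $z_w$ |
|---|---|---|---|---|
| $r\,y_p$ | $1$ | $0$ | $\le\frac94r^2$ | $3r^2$ |
| $\pi_v$ | $0$ | $1$ | $1-\frac52r^2$ | $1-\frac52r^2$ |
| $b_w$ | $\frac{13}9r^2$ | $1-\frac32r^2$ | $\le1-\frac{11}8r^2$ | $1$ |

Twice the weighted mean of a column is at most $1+\kappa r^2+O(r^4)$, where $\kappa$ is
$$\begin{aligned}
\pi_v:&\quad-0.132+0.13=-0.002,\\
z_p:&\quad0.132-0.135=-0.003,\\
z_x:&\quad2.25+0.132-2.275-0.12375=-0.01675,\\
z_w:&\quad3+0.132-2.275=0.857.
\end{aligned}$$
These are the required bounds. ∎

### §III-D. PUTTING IT ALL TOGETHER

**Theorem 2.** *There is an absolute constant $\epsilon_0>0$ such that achieving factor $\sqrt2+\epsilon_0$ requires $\Omega(k!)$ probes. This holds already for $|Q|=O(k!)$ and $d=O(k\log k)$.*

*Proof:* Apply the Johnson–Lindenstrauss lemma to $Q_0\cup D_0$ with $\tau=r^4$, and keep the same names for the images. Squared distances change by $O(r^4)$, so Lemmas 3 and 4 still hold. For small $r$, the diameter of $D_0$ is at most $2$.

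Apply Lemma 2 with $\zeta=r^2$ and $m=k!$, indexing the hidden sets by permutations. The total dimension is $O(r^{-8}k\log k)$. Obtain $Q$ from $Q_0$ by replacing $z_\tau$ with $z_\tau+r^2\xi_\tau$ for every permutation $\tau$.

Projection onto $\mathbb R^s$ takes $Q$ to $Q_0$ and $D$ to $D_0$. By Lemma 3, any $k$ decoys therefore have squared cost at least $1-O(r^4)$.

Let $\sigma=v_1\cdots v_k$ have prefixes $w_0=\emptyset,w_1,\dots,w_k=\sigma$, and put
$$H_\sigma=\{c_1,\dots,c_k\},\qquad c_j=c(\nu_{w_j},\sigma).$$
Assign to $c_j$ the guard $\pi_{v_j}$, the client of the word $w_{j-1}$, and the clients of all words other than $w_j$ that end in $v_j$. This assigns every client except that of the word $\sigma$.

For $\tau\ne\sigma$, the displacement $r^2\xi_\tau$ changes the squared distance to $c_j$ by $r^4-2hr^2\langle\xi_\tau,\xi_\sigma\rangle=O(r^4)$. By (II.1) and Lemma 4, every assigned client is thus within squared distance $\frac12-0.001\,r^2+O(r^4)$ of its facility.

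Assign the last client to $c_k$. The distribution $\nu_\sigma$ has mass $\frac12+O(r^2)$ on its inner point, and its other two points are at squared distance $1+O(r^2)$ from that point. Its variance is therefore at least $\frac14-O(r^2)$, and $2h\ge0.9$ for small $r$. Hence
$$\|z_\sigma+r^2\xi_\sigma-c_k\|^2\le\tfrac12+0.43\,r^2-0.9\,r^2+O(r^4).$$

It follows that every set $C$ of at most $k$ decoys satisfies
$$\frac{g_Q(C)^2}{\mathrm{OPT}^2}\ge\frac{1-O(r^4)}{\frac12-0.001\,r^2+O(r^4)}.$$
Fix $r$ small enough that the right side exceeds $2$, and then fix $\epsilon_0>0$ so that it exceeds $(\sqrt2+\epsilon_0)^2$. By Lemmas 1 and 2, at least $r^4k!/64$ probes are required. ∎

## IV. Upper Bounds

In this section $k\ge2$ and $0<\epsilon\le1/2$. We write $R=\mathrm{OPT}$, and we let $c_1,\dots,c_k$ be optimal facilities with clusters $Q_1,\dots,Q_k$. The algorithms do not know $R$. We need a standard property of enclosing balls (see [9]).

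**Lemma 5.** *If a finite nonempty set $S$ lies within distance $t$ of a point $x$, then $\operatorname{rad}(S)^2+\|x-\operatorname{ctr}(S)\|^2\le t^2$.*

*Proof:* The center is a convex combination of points $q\in S$ on the boundary of the ball. Average $\|x-q\|^2$ with the same weights. ∎

### §IV-A. FACTOR $\sqrt2+\epsilon$

For a tuple $(S_1,\dots,S_k)$ of subsets of $Q$, the *gap* of a client $q$ is
$$\min_{j:\,S_j\ne\emptyset}\big(\|q-\operatorname{ctr}(S_j)\|-\operatorname{rad}(S_j)\big).$$
The gap is infinite if all the sets are empty.

---
**Algorithm 1** Branching Probes

**Require:** $Q$, $k$, $\epsilon$

1. Let level $0$ consist of $(\emptyset,\dots,\emptyset)$, and put $T=\lfloor k(1+4/\epsilon^2)\rfloor$.
2. For each tuple on a level $t<T$, take a client $q$ of largest gap. Place on level $t+1$ the $k$ tuples obtained by adding $q$ to one of the sets.
3. Probe $\operatorname{ctr}(S)$ for every nonempty set $S$ that occurs.
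4. **return** the best set of at most $k$ answers.
---

**Lemma 6.** *Algorithm 1 generates a tuple with $S_j\subset Q_j$ for all $j$ in which every gap is at most $\epsilon R$.*

*Proof:* Follow the branch that always adds $q$ to the set of its own optimal cluster, for as long as the largest gap exceeds $\epsilon R$. If $R=0$, each set receives at most one point, so assume $R>0$.

Suppose that adding $q$ to a nonempty set moves its center by $\Delta$ and changes its radius from $t$ to $t'$. Lemma 5 gives $t'^2\ge t^2+\Delta^2$. The triangle inequality gives $t'\ge t+\epsilon R-\Delta$. Using the first bound when $\Delta\ge\epsilon R/2$ and the second otherwise, we get $t'^2\ge t^2+\epsilon^2R^2/4$.

Radii on this branch never exceed $R$. Each set therefore receives at most $1+4/\epsilon^2$ points, and the branch stops by level $T$. ∎

**Theorem 3.** *Algorithm 1 is deterministic and nonadaptive, and it achieves factor $\sqrt2+\epsilon$ with $k^{O(k/\epsilon^2)}$ probes.*

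*Proof:* Each tuple introduces at most one new set, so there are at most $k^{T+1}$ probes. Take the tuple of Lemma 6 and a client $q$. Let $S_j$ attain the gap of $q$, and let $t=\operatorname{rad}(S_j)$.

By Lemma 5, $c_j$ is within $\sqrt{R^2-t^2}$ of $\operatorname{ctr}(S_j)$. The answer to the probe at that center is no farther away. Its distance from $q$ is thus at most
$$\epsilon R+t+\sqrt{R^2-t^2}\le(\sqrt2+\epsilon)R.\qquad∎$$

Theorems 2 and 3 together give our main result.

**Corollary 1.** *For every fixed $0<\epsilon\le\epsilon_0$, the number of probes needed to achieve factor $\sqrt2+\epsilon$ in unrestricted dimension is $2^{\Theta(k\log k)}$, with or without adaptivity and randomization.*

### §IV-B. FACTOR $\sqrt3+\epsilon$

**Theorem 4.** *A deterministic nonadaptive algorithm achieves factor $\sqrt3+\epsilon$ with $k^{O(\epsilon^{-4}\log(1/\epsilon))}$ probes.*

*Proof:* Let $\eta$ be a small constant times $\epsilon^2$. Partition $Q$ into at most $k$ cells so as to minimize the largest radius, which is then at most $R$. Perform $L=\lceil\eta^{-1}\ln(1/\eta)\rceil$ rounds of splitting. In each round, if a cell $X$ can be partitioned into at most $k$ parts of radius at most $(1-\eta)\operatorname{rad}(X)$, replace it by those parts.

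At most $k^{L+1}$ cells result. Each either cannot be split or has radius at most $\eta R$. Probe every average of $\lceil1/\eta\rceil$ cell centers, with repetition allowed, and return the best $k$ answers. The number of probes is as stated.

Every cell $X$ has a nonempty part $Y=X\cap Q_j$ with $\operatorname{rad}(Y)\ge\operatorname{rad}(X)-\eta R$. Assign $X$ to such a $j$. Lemma 5, applied to $Y$ and the point $\operatorname{ctr}(X)$, gives
$$\|\operatorname{ctr}(X)-\operatorname{ctr}(Y)\|^2+(\operatorname{rad}(X)-\operatorname{rad}(Y))^2\le2\operatorname{rad}(X)\big(\operatorname{rad}(X)-\operatorname{rad}(Y)\big)\le2\eta R^2.$$
Applied to $Y$ and $c_j$, it shows that $(\operatorname{ctr}(Y),\operatorname{rad}(Y))\in\mathbb R^{d+1}$ is within $R$ of $(c_j,0)$. Thus the points $(\operatorname{ctr}(X),\pm\operatorname{rad}(X))$, for $X$ assigned to $j$, all lie within $R'=(1+\sqrt{2\eta})R$ of $(c_j,0)$.

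By symmetry, the smallest ball enclosing these points has a center of the form $(x,0)$. Lemma 5 now gives, for every $X$ assigned to $j$,
$$\operatorname{rad}(X)^2+\|\operatorname{ctr}(X)-x\|^2+\|x-c_j\|^2\le R'^2.\tag{IV.1}$$

The point $x$ is a convex combination of cell centers within $R'$ of it. An average of $\lceil1/\eta\rceil$ independent samples from this combination has mean squared error at most $\eta R'^2$. Some probe is therefore within $\sqrt\eta R'$ of $x$, and its answer $a_j$ satisfies $\|a_j-x\|\le\|c_j-x\|+2\sqrt\eta R'$.

By (IV.1) and the Cauchy–Schwarz inequality, every client in a cell assigned to $j$ is within $(\sqrt3+2\sqrt\eta)R'\le(\sqrt3+\epsilon)R$ of $a_j$. ∎

## V. Few Probes

### §V-A. FEWER THAN $2k-1$ PROBES

With exact subroutines, the algorithm of [1] achieves factor $3$. A client is within OPT of its unconstrained center, and that center is within $2\,\mathrm{OPT}$ of a facility. In [1, §III-C] the factor is stated as $2$. The following example rules this out.

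**Theorem 5.** *For $k\ge2$, no deterministic algorithm with at most $2k-2$ probes achieves a factor below $\sqrt{5+4\cos(\pi/k)}$, even in the plane. This bound is at least $\sqrt5$ and tends to $3$.*

*Proof:* Let $Q$ be the vertices of a regular $2k$-gon with side $2$, and let $M$ be its edge midpoints. Each of the polygon's two perfect matchings gives $k$ midpoints of cost $1$. Any other set of at most $k$ midpoints omits both edges at some vertex, and so costs at least $\sqrt{5+4\cos(\pi/k)}$.

Run the algorithm on $P=M$. If its answers never include a whole matching, we are done. Otherwise, delete from $P$ the answer that first completes one. The run before that probe is unchanged, and it has spent at least $k-1$ probes on the matching that is now broken. OPT is still $1$, but collecting the other matching takes $k$ probes in addition to those. ∎

### §V-B. SLIGHTLY SUPERLINEAR NUMBERS OF PROBES

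Randomization and a near-linear number of probes do not restore the factor $2$. To show this we need a point set that is locally sparse but has many pairs at nearly the minimum distance.

**Lemma 7.** *For every $0<\eta<1$ there are constants $L,\gamma>0$ and arbitrarily large finite Euclidean sets $Z$ with these properties:*

1. *Distinct points are at squared distance at least $4-\eta$.*
2. *At least $|Z|^{1+\gamma}$ pairs are at distance $2$.*
3. *Every ball of squared radius $4-\eta$ contains at most $L$ points.*

*Proof:* Let $\theta\le\eta/16$ be the reciprocal of an integer. Choose an integer $b$ such that $\theta b$ is an integer of size at least $\theta^{-2}+3$, and put $M=2^b$. For large $n$, let $d=Mn$. Let $Z\subset\{0,1\}^d$ be the kernel over $\mathbb F_2$ of a uniformly random matrix with $s=(1-\theta)bn$ rows.

For $z\in\{0,1\}^d$ and a set $T$ of at most $n/\theta^2$ coordinates, let $B(z,T)$ consist of the binary vectors that differ from $z$ in at most $(1-2\theta)n$ places outside $T$. Since $\sum_{i\le u}\binom di\le M^u(1+1/M)^d$,
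$$|B(z,T)|\le2^{n/\theta^2}M^{(1-2\theta)n}e^n\le2^{s-n}.$$
Linearly independent vectors belong to $Z$ independently, each with probability $2^{-s}$. There are at most $4^d$ sets $B(z,T)$. Except with probability $4^d2^{-n(2M+1)}=2^{-n}$, none of them contains $2M+1$ linearly independent vectors of $Z$. Each then contains at most $L=4^M$ points of $Z$.

Except with probability $2^{-n}$, the set $B(0,\emptyset)$ contains no nonzero point of $Z$. The number of points of $Z$ of weight $n$ is a sum of pairwise independent indicators, with mean at least $M^n2^{-s}\ge2^{3n}$. By Chebyshev's inequality it is at least $2^{n+1}$ with probability tending to $1$.

Fix a set $Z$ with all these properties. Its Hamming distances exceed $(1-2\theta)n$, and at least $2^n|Z|\ge|Z|^{1+1/M}$ of its pairs are at Hamming distance $n$.

Now take a ball with center $x$ and squared radius $(1-4\theta)n$ that meets $Z$. Let $z$ be a binary vector nearest to $x$, and let $T=\{i:|x_i-z_i|>\theta\}$. Then $|T|\le n/\theta^2$. Each disagreement with $z$ outside $T$ contributes at least $1-2\theta$ to the squared distance from $x$. All binary points of the ball therefore lie in $B(z,T)$. Scaling by $2/\sqrt n$ completes the proof, with $\gamma=1/M$. ∎

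**Theorem 6.** *For every $0<\epsilon\le1/2$ there is a $\gamma>0$ such that, for infinitely many $k$, achieving a factor below $\sqrt{5-2\epsilon}$ requires $\Omega(k^{1+\gamma})$ probes. The implied constant depends on $\epsilon$.*

*Proof:* Take $Z$ from Lemma 7 with $\eta=\epsilon^2/4$. Put $Q=Z\times\{0\}$ and $k=|Z|-1$. Let $\Sigma$ be the set of points at squared distance exactly $5-\epsilon$ from $Q$. The decoys are the points $(q,\pm\sqrt{1-\epsilon})$ for $q\in Z$, together with a finite $(\epsilon/6)$-net of $\Sigma$.

For each pair $q,q'\in Z$ at distance $2$ there is a hidden set, consisting of the midpoint $(\mu,0)$ alone. With this point, $\mathrm{OPT}\le1$. Any $k$ decoys omit both points $(q,\pm\sqrt{1-\epsilon})$ for some $q$, and so have squared cost at least $5-2\epsilon$.

Suppose a probe $(x,t)$ sees the pair $q,q'$. Its squared distance from $Q$ is less than $5-\epsilon$. Otherwise, the segment from the probe to $(\mu,0)$ would meet $\Sigma$ at distance greater than $1$ from $(\mu,0)$, and a net point would be closer to the probe.

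Let $\delta$ be the distance from $x$ to $Z$. Comparing $(\mu,0)$ with the two decoys of the client nearest to $x$ gives
$$\|x-\mu\|^2\le\delta^2+1-\epsilon.\tag{V.1}$$
Comparing it with the net points near $(x,\pm\sqrt{5-\epsilon-\delta^2})\in\Sigma$ gives
$$\|x-\mu\|^2\le\big(\sqrt{5-\epsilon-\delta^2}+\epsilon/6\big)^2\le5-\delta^2.$$
Averaging these bounds yields $\|x-\mu\|^2\le3-\epsilon/2$.

Let $q$ be the endpoint nearer to $x$. Then $\|x-q\|^2\le\|x-\mu\|^2+1\le4-\eta$, which leaves at most $L$ choices for $q$. We also have
$$\|x-\mu\|^2=\|x-q\|^2-\langle x-q,q'-q\rangle+1.$$
Since $\delta\le\|x-q\|$, inequality (V.1) gives $\langle x-q,q'-q\rangle\ge\epsilon$. Consequently
$$\big\|q'-q-\tfrac\epsilon4(x-q)\big\|^2\le4-\tfrac{\epsilon^2}2+\tfrac{\epsilon^2}4=4-\eta,$$
which leaves at most $L$ choices for $q'$. Every probe thus sees at most $L^2$ pairs, and Lemma 1 applies. ∎

## VI. Conclusions and Future Work

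In unrestricted dimension, $\sqrt2$ is the limiting factor for $k$-center queries answered with a number of probes depending only on $k$. Coming within a small fixed $\epsilon$ of it takes $2^{\Theta(k\log k)}$ probes. With exact subroutines, the algorithm of [1] has a factor tending to $3$, and no deterministic algorithm with at most $2k-2$ probes does asymptotically better. These bounds concern Euclidean distances and access through probes. They do not apply to data structures that read $P$ in other ways.

The constant $\epsilon_0$ produced by our proof is very small, and we have not optimized it. The best factor attainable with polynomially many probes lies between $\sqrt2+\epsilon_0$ and $\sqrt3$. With $k^{1+o(1)}$ probes it lies between $\sqrt5$ and $3$. We leave both values open.

## References

[1] J. W. McClain and P. Kumar, "Fast $k$-clustering queries on road networks."

[2] F. Li, B. Yao, and P. Kumar, "Group enclosing queries," *IEEE Transactions on Knowledge and Data Engineering*, vol. 23, pp. 1526–1540, 2011.

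[3] Y. Li, F. Li, K. Yi, B. Yao, and M. Wang, "Flexible aggregate similarity search," in *Proc. SIGMOD*, 2011, pp. 1009–1020.

[4] W. B. Johnson and J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space," *Contemporary Mathematics*, vol. 26, pp. 189–206, 1984.

[5] S. Har-Peled, N. Kumar, D. M. Mount, and B. Raichel, "Space exploration via proximity search," arXiv:1412.1398.

[6] V. Nagarajan, B. Schieber, and H. Shachnai, "The Euclidean $k$-supplier problem," *Mathematics of Operations Research*, vol. 45, pp. 1–14, 2020.

[7] T. Feder and D. Greene, "Optimal algorithms for approximate clustering," in *Proc. STOC*, 1988, pp. 434–444.

[8] F. Abbasi et al., "Parameterized approximation for robust clustering in discrete geometric spaces," in *Proc. ICALP*, 2024. arXiv:2305.07316.

[9] M. Bădoiu, S. Har-Peled, and P. Indyk, "Approximate clustering via core-sets," in *Proc. STOC*, 2002, pp. 250–257.

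[10] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[11] P. K. Agarwal and R. Sharathkumar, "Streaming algorithms for extent problems in high dimensions," in *Proc. SODA*, 2010.

[12] E. Lee, V. Nagarajan, and L. Wang, "On some variants of Euclidean $k$-supplier," arXiv:2112.01700.

[13] V. V. Zyablov and M. S. Pinsker, "List concatenated decoding," *Problemy Peredachi Informatsii*, vol. 17, no. 4, 1981.
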